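# Oracle Bounds for Causal Regression: Choosing Weights, Hidden Confounding and the Optimal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for causal regression compare a model's unobservable loss with a reweighted observed loss. Their quality depends on the weights through a $\chi^2$ divergence, and under hidden confounding the data cannot tell which weights make that divergence small. We show that the guarantee of the best weights can nevertheless be matched. Given a bound on the variance of the loss, the optimal price is a factor of exactly $\max\{2,\sqrt{1+1/p}\}$, where $p$ is the share of units in the treatment arm. We attain this factor in finite samples without a sensitivity parameter, positivity, or a correct propensity model. No estimator improves on it, even with infinite data.

## 1. Introduction

A model for a potential outcome $Y^a$ is meant to be used on a whole population, but it can only be scored on the units that received treatment $T=a$. The usual remedy is to reweight those units by a function $w(X)$ of their covariates. When treatment also depends on unobserved variables $U$, some bias remains.

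Csillag, Struchiner and Goedert (2024) quantify this bias. With its tuning parameter optimized, their change-of-measure bound says that the complete loss and the reweighted observed loss differ by at most $\sigma\sqrt{\Delta(w)}$. Here $\sigma^2$ bounds the variance of the loss, and $\Delta(w)$ is the $\chi^2$ divergence of the reweighted arm from the population, including $U$.

The bound holds for every $w$, and an analyst has many candidates: different propensity models, adjustment sets and clipping levels, or no weights at all. The data do not identify $\Delta(w)$. The empirical upper bound in that paper does not settle the choice either, since it is at least $2(1-p)/p$ for $p=\mathbb P[T=a]$, even when $\Delta(w)=0$. So we ask: *how close can one come to an oracle that knows the hidden confounding and picks the best weights?*

It turns out that near-optimal weights cannot be found, but their guarantee can be recovered.

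**Theorem 1.1 (Informal).** *Given candidate weights $\mathcal W$ and the variance bound $\sigma^2$, there is an estimator with*
$$\bigl|\text{estimate}-\mathbb E[\mathrm{Loss}]\bigr|\le K(p)\cdot\underbrace{\sigma\min_{w\in\mathcal W}\sqrt{\Delta(w)}}_{\text{the oracle's bound}}+\widetilde O(n^{-1/2}),\qquad K(p):=\max\Bigl\{2,\sqrt{1+1/p}\Bigr\}.$$

**Theorem 1.2 (Informal).** *For every $p$, no smaller factor is possible, even with only two candidates.*

The price is therefore exactly 2 whenever the arm holds at least a third of the units.

Our contributions are the following:

- An inequality showing that the pointwise minimum of two weights is as good as either one, up to an *observable* term (Lemma 2.3).
- A characterization of all attainable guarantees, which yields $K(p)$ (Theorem 2.5).
- A PAC bound with this leading constant, uniform over models. Its remainder depends on the magnitude of the comparator's weights only, so it also adapts to the clipping level (Theorem 2.7).
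- A matching lower bound, which in finite samples holds even without hidden confounders (Theorem 2.8).

**Related work.** The bounds of Johansson et al. (2022) and Csillag et al. (2024) evaluate a given weighting. Multiply robust estimators (Han and Wang, 2013) are consistent when one candidate model is exactly right and no confounder is hidden. Model selection for doubly robust functionals (Cui and Tchetgen Tchetgen, 2024) and minimax balancing (Bruns-Smith and Feller, 2022) also concern identified targets. Bennett and Kallus (2019) balance latent confounders using an identified model for them, and Kallus and Zhou (2018) use a bound on their strength. We know of no earlier oracle inequality for the choice of weights under unrestricted confounding.

Several ideas below are borrowed. Comparing two distributions through their common part is the resilience argument of robust statistics (Steinhardt et al., 2018). The modulus $2\sigma\sqrt{t/(1-t)}$ that we meet is the known largest gap between means at total variation distance $t$ (Nishiyama, 2022). Adapting by intersecting intervals goes back to Lepski (1990), and Jain et al. (2022) use it for unknown corruption levels. Our test statistic combines the variational form of $\chi^2$, as in Chernozhukov et al. (2020), with bounded pairwise tests in the spirit of Baraud et al. (2017). Bousquet et al. (2019) study optimal factors in density estimation.

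## 2. Oracle Bounds for Causal Regression

We observe i.i.d. copies of $(X,T,Y)$ with $Y=Y^T$, and take $U$ such that $(Y^0,Y^1)\perp T\mid X,U$. This is no restriction, since $U$ may contain the potential outcomes. Fix an arm $a$ and write
$$A=\mathbb 1[T=a],\qquad \pi=\mathbb P[T=a\mid X,U],\qquad e=\mathbb P[T=a\mid X],\qquad p=\mathbb P[T=a]\in(0,1).$$

A model $h$ has loss $L_h=\ell(Y^a,h(X))\in[0,M]$ and complete loss $R(h)=\mathbb E[L_h]$. We are given $p$ and numbers $\sigma_h\in(0,M/2]$ with $\operatorname{Var}(L_h)\le\sigma_h^2$. Csillag et al. likewise use $p$ in their PAC bounds and posit a variance bound in their application. We drop $h$ when it is fixed.

A *weight* is a function $w(X)\ge0$ with $0<\mathbb E[wA]<\infty$. Its observed loss is $R_w=\mathbb E[wAL]/\mathbb E[wA]$. Ratios $0/0$ are read as $0$.

**Definition 2.1.** Let
$$\Delta(w):=\mathbb E\Bigl[\Bigl(\frac{w\pi}{\mathbb E[w\pi]}-1\Bigr)^2\Bigr],\qquad \Lambda(w):=\mathbb E[(1-w\pi)^2],\qquad G(t):=\sqrt{\frac t{1-t}},$$
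with $G(t)=\infty$ for $t\ge1$.

Thus $\Delta$ is the divergence of Csillag et al., and $\Lambda$ is its unnormalized version. The first inequality below is their bound.

**Lemma 2.2 (Change of measure).** *For every weight with $\Delta(w)<\infty$,*
$$|R_w-R|\le\sigma\sqrt{\Delta(w)}\le\sigma G(\Lambda(w)),\qquad \min_{\gamma>0}\Lambda(\gamma w)=\frac{\Delta(w)}{1+\Delta(w)}.$$
*Moreover, $\Lambda(1)\le1-p$.*

Our main tool compares a weight $v$ with a rival $g$. Let $f_{v,g}=(1-v/g)_+$, set to $0$ where $g=0$, and define the observable quantity
$$S(v,g):=\mathbb E\bigl[2f_{v,g}\,(1-vA)-f_{v,g}^2\bigr].$$

**Lemma 2.3 (Minimum of two weights).** *For all weights $v,g$ and every hidden confounder,*
$$S(v,g)\le\Lambda(v)\qquad\text{and}\qquad\Lambda(v\wedge g)\le\Lambda(g)+S(v,g).$$

If $S(v,g)$ is large, the data show that $v$ is poor. If it is small, then lowering $g$ to $v\wedge g$ is harmless, however poor $v$ really is.

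### 2.1. Outcome regression

We begin with the limits of trying to minimize the divergence itself.

**Proposition 2.4 (The best weights are out of reach).** *In (a) and (b), assume $e>0$ almost surely.*

*(a) Both $\Lambda$ and $\Delta$ are minimized by $v^\star=e/\mathbb E[\pi^2\mid X]$.*

*(b) Fix the law of $(X,T)$. The worst case over confounders of $\Lambda(v)-\Lambda(v^\star)$ is uniquely minimized by $v=e^{-1/2}$, where it equals $\mathbb E[(1-\sqrt e)^2]$.*

*(c) For any $p$ and $K'<\infty$, no function $\widehat R$ of the observed law always satisfies $|\widehat R-R|\le K'\sqrt{\operatorname{Var}(L)\inf_w\Delta(w)}$. Hence no rule always finds a weight with $\Delta(\widehat w)\le K'^2\inf_w\Delta(w)$.*

By (a), inverse propensity weights are generally suboptimal under hidden confounding. Part (b), which is in the spirit of Tukey (1948), justifies flattened weights (Shimodaira, 2000) even with infinite data. Part (c) shows that a competitive estimator must use the variance bound as an input.

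Let $\mathcal W$ be any nonempty set of weights, possibly all of them, and let $\mathcal V$ consist of their positive multiples. Put $D(v)=\sup_{g\in\mathcal V}S(v,g)$, which is nonnegative since $S(v,v)=0$.

A *claim* is a triple $(v,s,r)\in\mathcal V\times[0,\infty)\times[0,M]$, read as "$\Lambda(v)\le s$ and $R=r$". It is *unrefuted* if it passes three observable tests:

1. $D(v)\le s$.
2. $|r-R_{v\wedge g}|\le\sigma G(s+D(g))$ for all $g\in\mathcal V$ with $s+D(g)<1-p$.
3. $|r-R_1|\le\sigma G(1-p)$, where $R_1$ is the unweighted observed loss.

For a nondecreasing $\varphi:[0,\infty)\to[0,\infty]$, define
$$\widehat R:=M\wedge\inf\{r+\sigma\varphi(s):(v,s,r)\text{ is unrefuted}\}.\tag{1}$$

Call $\varphi$ *attainable at $p$* if some function $\widehat R$ of the observed law, $\sigma$ and $\mathcal W$ always satisfies
$$|\widehat R-R|\le\sigma\,\varphi\Bigl(\frac{\Delta(w)}{1+\Delta(w)}\Bigr)\quad\text{for all }w\in\mathcal W\text{ with }\Delta(w)<\infty.$$
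Here "always" ranges over all losses, classes and distributions as above with $\mathbb P[T=a]=p$.

**Theorem 2.5 (Attainable guarantees in expectation).** *A nondecreasing $\varphi$ is attainable at $p$ if and only if*
$$\varphi(s)+\varphi(s')\ge2G\bigl((s+s')\wedge(1-p)\bigr)\qquad\text{for all }s,s'\ge0.\tag{2}$$
*In that case (1) attains it. Condition (2) remains necessary if $\mathcal W$ must consist of two bounded weights, or of all weights.*

**Corollary 2.6 (Optimal factor).** *With $\varphi(s)=K(p)\,G(s\wedge(1-p))$, estimator (1) satisfies*
$$|\widehat R-R|\le K(p)\,\sigma\inf_{w\in\mathcal W}\sqrt{\Delta(w)},$$
*and no estimator achieves a smaller constant.*

The tests use only unconditional means of known functions, so they carry over to finite samples without estimating $e$.

Let $\mathcal W$ be a fixed finite set of bounded weights with $\mathbb E[w\mid T=a]\ge1$. This covers normalized weights and reciprocals of clipped propensity models. Let $\mathfrak R$ be a known upper bound on the Rademacher complexity $\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\xi_iA_iL_{h,i}$, where the $\xi_i$ are independent signs. Now take
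$$\mathcal V=\{\gamma w/p:\ w\in\mathcal W,\ \gamma\in\{\tfrac1n,\tfrac2n,\dots,1\}\},\qquad x=\log(10n^2|\mathcal W|^2/\delta).$$
For bounded $u\ge0$, set
$$B_u=\max\{1,\|u\|_\infty\},\qquad\varepsilon_u=B_u\sqrt{2x/n},\qquad\zeta_u=\tfrac4p\,(M\varepsilon_u+2B_u\mathfrak R).$$

Let $\bar S$ and $\bar R_u$ be the sample versions of $S$ and $R_u$. The empirical estimator is (1) with three changes to the tests:

- Replace $R_u$ by $\bar R_u$.
- Replace $D(v)$ by $\bar D(v)=\bigl(\varepsilon_v+\sqrt{\max_g\bar S(v,g)}\bigr)^2$.
- Add $\zeta_{v\wedge g}$ to the tolerance in test 2, and $\zeta_1$ to the tolerance in test 3.

**Theorem 2.7 (PAC oracle bound).** *Take $\varphi$ as in Corollary 2.6. With probability at least $1-\delta$, for all $h\in\mathcal H$,*
$$|\widehat R(h)-R(h)|\le\min_{w\in\mathcal W}\Bigl\{K(p)\,\sigma_h\sqrt{\Delta(w)}+\frac{17\|w\|_\infty}{p^3}\Bigl(\mathfrak R+M\sqrt{x/n}\Bigr)\Bigr\}.\tag{3}$$

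The first term is the oracle's bias bound times the optimal factor, and the second is sampling error. Candidates with huge weights cost nothing beyond their contribution to $\log|\mathcal W|$, because each test uses only the smaller of two weights. If some candidate has $\Delta(w)=0$, then (3) is a finite-sample form of multiple robustness.

**Theorem 2.8 (Finite-sample lower bound).** *Let $0\le K'<K(p)$. There are a loss, a model, a class $\mathcal W$ of two bounded weights and numbers $\sigma,c>0$ with the following property. For every $n$ and every estimator, some distribution with $\mathbb P[T=a]=p$, $\operatorname{Var}(L)\le\sigma^2$ and no hidden confounder gives*
$$\mathbb P\Bigl[|\widehat R-R|>K'\sigma\min_{w\in\mathcal W}\sqrt{\Delta(w)}+c\Bigr]\ge\tfrac13.$$

Weighted empirical risk minimization needs one weight that serves all models. This costs at most a further factor of 3.

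**Corollary 2.9 (A single weight).** *One can select $\widehat w\in\mathcal W\cup\{1\}$ from the data so that, with probability at least $1-\delta$, for all $h\in\mathcal H$, the error $|\bar R_{\widehat w}(h)-R(h)|$ is at most three times the right side of (3), with $\|w\|_\infty$ replaced by its maximum over $\mathcal W$.*

This is consistent with Proposition 2.4(c). The selected weight may have a large divergence while being accurate for the losses in question.

### 2.2. Causal meta-learners

Apply Theorem 2.7 to each arm, with one variance bound per arm. Write $R^a$ and $\widehat R^a$ for the complete loss and its estimate in arm $a$, and $E_a$ for the right side of (3).

**Corollary 2.10 (Treatment effects).** *Each of the following holds with probability at least $1-2\delta$.*

*(a) Let $\ell(y,\hat y)=\psi(y-\hat y)$ with $\psi(y\pm y')\le C(\psi(y)+\psi(y'))$, as in Csillag et al. If $\hat h^a$ minimizes $\widehat R^a$, the resulting T-learner satisfies*
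$$\mathbb E\,\ell\bigl(Y^1-Y^0,\ \hat h^1(X)-\hat h^0(X)\bigr)\le C\sum_{a\in\{0,1\}}\Bigl(\inf_{h\in\mathcal H}R^a(h)+2E_a\Bigr).$$

*(b) If $Y^a\in[0,M]$ and we take $L=Y^a$ in arm $a$, then $|\widehat R^1-\widehat R^0-\mathbb E[Y^1-Y^0]|\le E_1+E_0$.*

When $\frac13\le\mathbb P[T=1]\le\frac23$, the factor $K$ equals 2 in both arms.

### 2.3. Beyond constant factors

The factor $K(p)$ grows for rare treatments, but only because it must cover problems in which all the candidates are poor.

**Corollary 2.11 (A guarantee free of $p$).** *Among curves with $\varphi(0)=0$ that are attainable at every $p$, the pointwise smallest is $\varphi_0(s)=\max\{2G(s),G(2s)\}$. For a candidate with divergence $\Delta$, it gives*
$$|\widehat R-R|\le\begin{cases}2\sigma\sqrt\Delta,&\Delta\le\frac12,\\[2pt] \sigma\sqrt{2\Delta/(1-\Delta)},&\frac12\le\Delta<1.\end{cases}$$
*For $\Delta\ge1$, no finite multiple of $\sigma$ can be guaranteed uniformly in $p$.*

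## 3. A Worked Application

Consider three covariate strata with masses $0.495$, $0.495$, $0.01$ and propensities $0.1$, $0.9$, $10^{-4}$. We compare two populations with this law of $(X,T)$. In the first, nothing is hidden. In the second, a hidden variable determines treatment within the rare stratum.

The table gives the error guarantees in expectation, in units of $\sigma$. They are computed directly from Definition 2.1.

| Method | Nothing hidden | Hidden confounder |
|---|---|---|
| No reweighting | 0.81 | 0.81 |
| Inverse propensity weights | 0 | 10.00 |
| Inverse propensity weights, rare stratum dropped | 0.10 | 0.10 |
| Oracle weights | 0 | 0.10 |
| Corollary 2.6 | 0 | 0.20 |

Each of the three standard choices is far from the oracle, in ratio, in at least one column. Our estimator is within a factor of 2 in both.

## 4. Conclusion

Under hidden confounding, the weights that optimize the $\chi^2$ generalization bound cannot be identified. With a bound on the variance of the loss, their guarantee can still be matched up to the factor $\max\{2,\sqrt{1+1/p}\}$, and this factor is optimal.

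These results are oracle inequalities. Turning them into confidence intervals still requires an upper bound on $\min_w\Delta(w)$, though not knowledge of which candidate attains it. We do not claim optimality for the remainder in (3) or for the constants in Corollaries 2.9 and 2.10.

## Appendix A. Theoretical Results

Throughout, $\|\cdot\|$ is the $L^2$ norm under the complete distribution. Since $\mathbb E[A\mid X,U,Y^a]=\pi$, we may replace $A$ by $\pi$ in any expectation where it multiplies a function of $(X,Y^a)$.

### A.1. Change of measure

**Proof of Lemma 2.2.** The variable $\rho=w\pi/\mathbb E[w\pi]$ has mean 1 and variance $\Delta(w)$, and $R_w-R=\operatorname{Cov}(\rho,L)$. Cauchy–Schwarz gives the first inequality.

The quadratic $\Lambda(\gamma w)=1-2\gamma\,\mathbb E[w\pi]+\gamma^2\,\mathbb E[(w\pi)^2]$ is minimized at $\gamma=1/\bigl(\mathbb E[w\pi](1+\Delta(w))\bigr)$, with value $\Delta(w)/(1+\Delta(w))$. Since $G$ is increasing and $G(\Delta/(1+\Delta))=\sqrt\Delta$, the second inequality follows.

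Finally, $\Lambda(1)=\mathbb E[(1-\pi)^2]\le\mathbb E[1-\pi]=1-p$. ∎

**Proof of Lemma 2.3.** Write $f=f_{v,g}\in[0,1]$. Each inequality is trivial if its right side is infinite, so assume it is finite. First,
$$S(v,g)=2\,\mathbb E[f(1-v\pi)]-\|f\|^2\le2\|f\|\sqrt{\Lambda(v)}-\|f\|^2\le\Lambda(v).\tag{4}$$

Next let $y=1-(v\wedge g)\pi$. Since $v\wedge g=(1-f)g$, we have $y-f=(1-f)(1-g\pi)$. Also $v\wedge g=v$ wherever $f>0$, so $S(v,g)=2\,\mathbb E[fy]-\|f\|^2$. Therefore
$$\Lambda(v\wedge g)=\|y\|^2=S(v,g)+\|y-f\|^2,\qquad\|y-f\|^2\le\Lambda(g).\tag{5}$$
This gives the second inequality. ∎

### A.2. Bounds in expectation

In all constructions we rescale to $M=1$ and specify $L$ directly. This is realized by the absolute loss with $h\equiv0$, $Y^a=L$ and $Y^{1-a}=0$.

**Proof of Proposition 2.4.** Put $m=\mathbb E[\pi^2\mid X]\in[e^2,e]$. Then
$$\mathbb E[(1-v\pi)^2\mid X]=1-e^2/m+\bigl(v\sqrt m-e/\sqrt m\bigr)^2.$$
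This proves (a) for $\Lambda$, and Lemma 2.2 gives it for $\Delta$.

For (b), the expression inside the last square increases with $m$, so the square is largest at $m=e^2$ or $m=e$. Any measurable choice between these endpoints is realizable: take $\pi=e$ on one set of covariates and $U=A$ on its complement. The worst-case regret is therefore
$$\mathbb E\max\{(1-ve)^2,\ e(v-1)^2\}.$$
Both terms equal $(1-\sqrt e)^2$ at $v=e^{-1/2}$. The first is strictly larger for smaller $v$, and the second is strictly larger for larger $v$.

For (c), let $X\in\{0,1\}$ with $\mathbb P[X=1]=t:=1-p$. For small $\eta>0$, set $e(1)=\eta$ and $e(0)=1-\eta t/p$. On $X=0$, take $\pi=e$ and $L=0$. On $X=1$, consider two populations with the same observed law:

- Let $\pi=\eta$ and $L=1$. Then $\Delta(1/e)=0$, which forces $\widehat R=t$.
- Let $\pi=L=U\sim\mathrm{Bernoulli}(\eta)$. Then $R=\eta t$, $\operatorname{Var}(L)\le\eta$ and $\sqrt{\Delta(1)}\le G(1-p)$.

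The claimed bound would give $t(1-\eta)\le K'\sqrt\eta\,G(1-p)$, which fails as $\eta\to0$. For the last assertion, take $\widehat R=R_{\widehat w}$ and use Lemma 2.2. ∎

**Proof of Theorem 2.5.** *Sufficiency.* Let $v\in\mathcal V$ with $s:=\Lambda(v)<\infty$. Lemma 2.3 gives $D(v)\le s$ and
$$\Lambda(v\wedge g)\le s+S(g,v)\le s+D(g)\qquad\text{for all }g\in\mathcal V.$$
When the right side is below 1, the function $v\wedge g$ is a weight. By Lemma 2.2, the true claim $(v,s,R)$ is thus unrefuted. Hence $\widehat R\le R+\sigma\varphi(s)$.

Now let $(v',s',r')$ be any unrefuted claim. Suppose first that $s+s'<1-p$. By test 1, both $s+D(v')$ and $s'+D(v)$ are at most $s+s'$. Test 2 then places both $R$ and $r'$ within $\sigma G(s+s')$ of the same number $R_{v\wedge v'}$. If instead $s+s'\ge1-p$, test 3 places both within $\sigma G(1-p)$ of $R_1$. In either case,
$$|r'-R|\le2\sigma G\bigl((s+s')\wedge(1-p)\bigr).\tag{6}$$

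By (2), $r'+\sigma\varphi(s')\ge R-\sigma\varphi(s)$ whenever $\varphi(s)<\infty$. Taking the infimum gives $|\widehat R-R|\le\sigma\varphi(\Lambda(v))$. To finish, choose $v$ to be the best multiple of $w$ from Lemma 2.2.

*Necessity.* By monotonicity, it suffices to prove $\varphi(\alpha)+\varphi(\alpha')\ge2G(t)$ for $\alpha,\alpha'\ge0$ with $0<t:=\alpha+\alpha'\le1-p$.

Let $X\in\{0,1,2\}$ have masses $1-t,\alpha,\alpha'$. Let $U\sim\mathrm{Bernoulli}(\eta)$ be independent of $X$, and put $e_0=(p-\eta t)/(1-t)$, which lies in $(0,1]$ for small $\eta$. Define $(\pi,L)$ in two populations as follows.

| | $X=0$ | $X=1$ | $X=2$ |
|---|---|---|---|
| Population I | $(e_0,\frac12)$ | $(U,\,1-U)$ | $(\eta,1)$ |
| Population II | $(e_0,\frac12)$ | $(\eta,0)$ | $(U,U)$ |

Both have $\mathbb P[T=a]=p$, and their observed laws agree. Indeed, a share $\eta$ of stratum 1 is seen with loss 0, and a share $\eta$ of stratum 2 is seen with loss 1.

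Their complete losses differ by $t(1-\eta)$. Let $\sigma^2$ be the larger of their two loss variances, so that $\sigma^2\to t(1-t)/4$ as $\eta\to0$.

Take normalized weights $w_{\rm I}\propto\mathbb 1[X\ne1]/e$ and $w_{\rm II}\propto\mathbb 1[X\ne2]/e$. In population I we have $w_{\rm I}\pi\propto\mathbb 1[X\ne1]$, so $\Delta(w_{\rm I})=\alpha/(1-\alpha)$. Likewise, $\Delta(w_{\rm II})=\alpha'/(1-\alpha')$ in population II.

If $\mathcal W$ contains both weights, a single value of $\widehat R$ must meet both guarantees. Hence
$$\varphi(\alpha)+\varphi(\alpha')\ge t(1-\eta)/\sigma,$$
and the right side tends to $2G(t)$ as $\eta\to0$. ∎

**Lemma A.1.** *If $s,s'\ge0$ and $t=s+s'<1$, then*
$$G(s)+G(s')\ge\min\{G(t),\,2G(t/2)\}=G(t)\min\Bigl\{1,\ 2\sqrt{\tfrac{1-t}{2-t}}\Bigr\}.$$

*Proof.* Put $b=G(s)$, $b'=G(s')$, $z=bb'$ and $\tau=G(t)^2$. Substituting $s=b^2/(1+b^2)$, and likewise for $s'$, gives $\tau(1-z^2)=b^2+b'^2+2z^2$. Thus
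$$(b+b')^2=\tau+2z-(\tau+2)z^2,$$
which is concave in $z$. For fixed $t$, the quantity $z^2=ss'/(1-t+ss')$ increases with $ss'$. The extreme values of $z$ therefore occur at $(s,s')=(t,0)$ and $(t/2,t/2)$, and the minimum is attained at one of them. ∎

**Proof of Corollary 2.6.** Given $s,s'$, decrease them until their sum is $t=(s+s')\wedge(1-p)$. Since $(1-t)/(2-t)\ge p/(1+p)$, Lemma A.1 shows that the decreased values satisfy $G(s)+G(s')\ge2G(t)/K(p)$. This proves (2).

Conversely, suppose $K'G$ is attainable and let $t=1-p$. Condition (2) at $(t,0)$ gives $K'\ge2$. At $(t/2,t/2)$ it gives $K'\ge G(t)/G(t/2)=\sqrt{1+1/p}$. ∎

**Proof of Corollary 2.11.** Let $p\to0$ in (2). The pair $(s,s)$ forces $\varphi(s)\ge G(2s)$, which is infinite for $s\ge\frac12$, that is, for $\Delta\ge1$. If $\varphi(0)=0$, the pair $(s,0)$ forces $\varphi(s)\ge2G(s)$.

It remains to show that $\varphi_0(s)+\varphi_0(s')\ge2G(s+s')$ for $s\le s'<\frac12$. If $s'\le\frac13$, then $s+s'\le\frac23$ and Lemma A.1 applies.

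Otherwise, let $b=\max\{s,\frac13\}$ and consider
$$F(y)=\varphi_0(s)+G(2y)-2G(s+y),\qquad y\in[b,\tfrac12).$$
The derivative $G'(t)=\frac12t^{-1/2}(1-t)^{-3/2}$ increases on $[\frac14,1)$, so $F$ is nondecreasing. If $b=s$, then $F(b)\ge0$ by the definition of $\varphi_0$. If $b=\frac13$, then $F(b)\ge0$ by the previous case, because $G(\frac23)=2G(\frac13)$. Hence $F(s')\ge0$, as required.

Substituting $s=\Delta/(1+\Delta)$ gives the displayed bounds. ∎

### A.3. Finite-sample bounds

We use the Hoeffding, Bernstein, bounded-differences, symmetrization and contraction inequalities (Boucheron et al., 2013). Bernstein's inequality is used in the following form. For i.i.d. variables with variance at most $V$ that lie within $b$ of their mean, the sample mean deviates by more than $\sqrt{2Vx/n}+2bx/(3n)$ with probability at most $2e^{-x}$.

**Proof of Theorem 2.7.** Let $N=n|\mathcal W|\ge|\mathcal V|$, and write $\mathbb E_n$ for the sample mean.

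*Step 1: concentration.* Fix $v,g\in\mathcal V$, and put $u=v\wedge g$ and $f=f_{v,g}$. Since $v=u$ wherever $f>0$, the integrand $f\,(2-f-2vA)$ of $S(v,g)$ has absolute value at most $2B_uf$. Bernstein's inequality with $V=4B_u^2\|f\|^2$ and $b=4B_u$ gives
$$|\bar S(v,g)-S(v,g)|\le2\varepsilon_u\|f\|+2\varepsilon_u^2.\tag{7}$$

For each $u=v\wedge g$, and for $u=1$, we also require
$$|(\mathbb E_n-\mathbb E)[uA]|\le\varepsilon_u/2,\qquad\sup_h|(\mathbb E_n-\mathbb E)[uAL_h]|\le2B_u\mathfrak R+M\varepsilon_u/2.\tag{8}$$
The first bound is Hoeffding's. The second follows from bounded differences, symmetrization, and contraction by the multipliers $u(X_i)\le B_u$.

Each bound fails with probability at most $2e^{-x}$. The total failure probability is thus at most $(2N^2+4(N^2+1))e^{-x}\le\delta$. From now on, assume that all the bounds hold.

*Step 2: observed losses.* We show that for each $u$ in (8),
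$$\Lambda(u)\le1-p\quad\Longrightarrow\quad|\bar R_u(h)-R_u(h)|\le\zeta_u\ \text{ for all }h.\tag{9}$$
If $\varepsilon_u>p/2$, then $\zeta_u>M$ and there is nothing to prove. Otherwise, $\mathbb E[uA]\ge1-\sqrt{\Lambda(u)}\ge p/2$, so $\mathbb E_n[uA]\ge p/4$. Now apply (8) to
$$\bar R_u-R_u=\frac{(\mathbb E_n-\mathbb E)[uAL]-R_u\,(\mathbb E_n-\mathbb E)[uA]}{\mathbb E_n[uA]}.$$

*Step 3: an empirical form of Lemma 2.3.* Fix $v\in\mathcal V$, and put $l=\sqrt{\Lambda(v)}$ and $s_v=(l+3\varepsilon_v)^2$. We claim that
$$\bar D(v)\le s_v,\qquad\Lambda(v\wedge g)\le s_v+\bar D(g)\quad\text{for all }g\in\mathcal V.\tag{10}$$

Fix $g$ and write $\varepsilon=\varepsilon_{v\wedge g}\le\min\{\varepsilon_v,\varepsilon_g\}$. With $f=f_{v,g}$, inequalities (4) and (7) give
$$\bar S(v,g)\le2\|f\|(l+\varepsilon)-\|f\|^2+2\varepsilon^2\le(l+\varepsilon)^2+2\varepsilon^2\le(l+2\varepsilon_v)^2.$$
This proves the first part of (10).

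For the second part, take instead $f=f_{g,v}$. Let $y=1-(v\wedge g)\pi$ and $d=\sqrt{\max_{g'}\bar S(g,g')}$. By (5) with the roles of $v$ and $g$ exchanged, $\|y-f\|\le l$, and so $\|f\|\le\|y\|+l$. Then (5) and (7) give
$$\|y\|^2\le l^2+d^2+2\varepsilon(\|y\|+l)+2\varepsilon^2.$$
Completing the square yields $(\|y\|-\varepsilon)^2\le(l+2\varepsilon)^2+d^2$. Hence
$$\|y\|^2\le\Bigl(\varepsilon+\sqrt{(l+2\varepsilon)^2+d^2}\Bigr)^2\le(l+3\varepsilon)^2+(d+\varepsilon)^2\le s_v+\bar D(g).$$

*Step 4: comparing claims.* By (9), (10) and Lemma 2.2, the claim $(v,s_v,R(h))$ passes the empirical tests for every $h$. Both $\zeta_{v\wedge v'}$ and $\zeta_1$ are at most $\zeta_v$. The argument for (6) therefore shows that every unrefuted $(v',s',r')$ satisfies
$$|r'-R(h)|\le2\sigma_hG\bigl((s_v+s')\wedge(1-p)\bigr)+2\zeta_v.\tag{11}$$
As before, for any $\varphi$ satisfying (2), this gives
$$|\widehat R(h)-R(h)|\le\sigma_h\varphi(s_v)+2\zeta_v.\tag{12}$$

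*Step 5: scaling.* Fix $w\in\mathcal W$ and now put $\varepsilon=(\|w\|_\infty/p)\sqrt{2x/n}$. The multiple of $w/p$ that minimizes $\Lambda$ has coefficient
$$\gamma^\star=\frac1{\mathbb E[w\mid T=a]\,(1+\Delta(w))}\in(0,1].$$
Choose $v=\gamma w/p\in\mathcal V$ with $|\gamma-\gamma^\star|\le1/n$. Then $B_v\le\|w\|_\infty/p$ and $\varepsilon_v\le\varepsilon$. The rounding changes $\sqrt\Lambda$ by at most $\|w\|_\infty/(pn)\le\varepsilon$, so
$$\sqrt{s_v}\le\sqrt{\Delta(w)/(1+\Delta(w))}+4\varepsilon.$$

The map $y\mapsto G(y^2\wedge(1-p))$ is $p^{-3/2}$-Lipschitz on $[0,\infty)$. Using $K(p)\le2/\sqrt p$ and $\sigma_h\le M/2$, the right side of (12) is at most
$$K(p)\,\sigma_h\sqrt{\Delta(w)}+\frac{4M\varepsilon}{p^2}+\frac{8M\varepsilon}p+\frac{16\|w\|_\infty\mathfrak R}{p^2}.$$
Since $12\sqrt2<17$, inequality (3) follows. ∎

**Proof of Theorem 2.8.** Take the two populations from the proof of Theorem 2.5 with $t=1-p$. Choose $(\alpha,\alpha')$ to be $(t,0)$ or $(t/2,t/2)$, whichever yields $K(p)$. For a small rational $\eta$, there is $c>0$ with
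$$|R_{\rm I}-R_{\rm II}|>K'\sigma\,(G(\alpha)+G(\alpha'))+2c.$$
The intervals of acceptable estimates for the two populations are then disjoint.

To remove the hidden confounder, append to $X$ an independent coordinate $J$, uniform on $[0,1]$. Split $[0,1]$ into $k$ equal cells, with $\eta k$ an integer. Choose $\eta k$ cells uniformly at random, and let $U$ indicate that $J$ falls in a chosen cell. For each fixed choice, $U$ is a function of the covariates, while $p$, $R$, $\operatorname{Var}(L)$ and the divergences of both weights are unchanged.

Fix $n$ and let $k\to\infty$. With probability tending to one, the sample occupies $n$ distinct cells. Averaged over the choice of cells, the $U_i$ are then draws without replacement, whose law tends to that of i.i.d. $\mathrm{Bernoulli}(\eta)$ variables. Both averaged sample laws therefore converge in total variation to the same limit.

For large $k$ they are within $\frac13$ of each other, so the two average failure probabilities sum to at least $\frac23$. Some population and some choice of cells thus have failure probability at least $\frac13$. ∎

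**Proof of Corollary 2.9.** Let $\hat s$ be the least $s$ for which some $\hat v\in\mathcal V$ admits an unrefuted claim $(\hat v,s,r_h)$ for every $h$. This minimum exists because all large $s$ qualify, the tests are closed conditions, $[0,M]$ is compact and $\mathcal V$ is finite.

If $2\hat s<1-p$, select the member of $\mathcal W$ proportional to $\hat v$. Otherwise select the constant weight.

Work on the event of Step 1. Fix $v\in\mathcal V$ and put $\zeta=\max_{g\in\mathcal V}\zeta_g$. By Step 4, $\hat s\le s_v$. Let $\Gamma=G(2s_v\wedge(1-p))$, so that $\Gamma\le\varphi(s_v)$ by (2).

- If $2\hat s<1-p$, test 2 with $g=\hat v$ gives $|\bar R_{\hat v}(h)-r_h|\le\sigma_h\Gamma+\zeta$. Inequality (11) gives $|r_h-R(h)|\le2\sigma_h\Gamma+2\zeta$.
- Otherwise $\Gamma=G(1-p)$, and test 3 for the true claim gives $|\bar R_1(h)-R(h)|\le\sigma_h\Gamma+\zeta$.

In both cases the error is at most $3\sigma_h\varphi(s_v)+3\zeta$. Conclude as in Step 5. ∎

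**Proof of Corollary 2.10.** With probability at least $1-2\delta$, inequality (3) holds in both arms. Then $R^a(\hat h^a)\le\inf_hR^a(h)+2E_a$. Applying the condition on $\psi$ to $(Y^1-\hat h^1(X))-(Y^0-\hat h^0(X))$ proves (a). Part (b) follows from the triangle inequality. ∎
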